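# Order-Tight Lower Bounds on the Weighted Sum of MMSEs for Log-Concave Inputs with Applications in Distributed Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest weighted sum of minimum mean square errors of additive Gaussian noise channels is studied for inputs on $\mathbb R^K$ that are log-concave and lie in a Kullback–Leibler ball around a Gaussian reference. Its deficit from the nominal value is determined up to factors that depend only on the radius of the ball and the condition numbers of the covariance matrices. The result is uniform in the dimension, the number of channels, the weights and the signal-to-noise ratios (SNRs). For one channel with unit reference variance and $\theta=1/(1+\mathrm{SNR})$, the deficit has order $K^{1/2}\theta^2$, $\theta$, $K\theta^2$ and $K^{1/4}\theta^{3/2}$ in turn as $\theta$ falls through $K^{-1/2}$, $K^{-1}$ and $K^{-3/2}$. Gaussian inputs only reach the order $K^{1/2}\theta^2$, so the Gaussian lower bound proposed by Fauß et al. fails at high SNR even for log-concave inputs. The proof combines a Fisher information inequality with two random constructions. As an application, for fixed radius and condition numbers, the largest factor by which the deficit shrinks when $J$ channels are bounded jointly instead of separately has order $\min\{J,\log 2K\}$.

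## I. Introduction

The minimum mean square error (MMSE) is the usual benchmark for Bayesian estimators, and in Gaussian noise it is tied to mutual information and relative entropy [1], [2]. It can rarely be computed, so bounds that need little knowledge of the input are valuable. In [3] and [4], this knowledge is a bound $\varepsilon$ on the Kullback–Leibler (KL) divergence of the input from a Gaussian reference. Fauß, Zoubir, Dytso, Poor and Kyatsandra [5] carried the approach over to a weighted sum of the MMSEs of several sensors. They stated that Gaussian inputs attain both the largest and the smallest value of the sum.

Their upper bound rests on a saddle point and cannot be improved. The lower bound, however, comes from a joint minimization over the estimators and the input, where mutual best responses need not form a global minimum. This paper determines what can be proved in its place for log-concave inputs. This class contains the uniform distribution on a ball and the generalized Gaussian distributions with exponent $p\ge1$, both of which are used as examples in [5].

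To compare the available bounds, fix $\varepsilon$ and consider a standard Gaussian reference and one white channel with nominal MMSE $K\theta$. The bound in [5] would allow the MMSE to drop by only $O(K^{1/2}\theta^2)$. The bound in [6], which constrains the joint law of input and output, allows $O(K^{1/2}\theta)$. De Bruijn's identity reduces this to $O(\theta+K^{1/2}\theta^2)$. The Cramér–Rao bound gives no uniform statement, since a log-concave input can have infinite Fisher information. It is shown here that the correct order for log-concave inputs is
$$K^{1/2}\theta^2+\min\{\theta,K\theta^2\}+K^{1/4}\theta^{3/2}.$$
This improves on the de Bruijn bound by an unbounded factor as $K\theta\to0$. It exceeds the Gaussian value by an unbounded factor as $K^{1/2}\theta\to0$. The main theorem gives the corresponding formula for weighted sums and for covariance matrices of bounded condition number.

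The closest earlier results belong to convex geometry. Ball [7] proved that convex sets have Gaussian perimeter $O(K^{1/4})$, and Nazarov [8] showed that random polytopes attain this order; see also [9]. Consequences for noise sensitivity appear in [10]. These results concern the Gaussian measure restricted to a convex set. For isotropic log-concave densities without a divergence constraint, the sharp bound on the first moment of the score has order $K$ [11]. The present problem requires the second moment of the score of an arbitrary log-concave density near the Gaussian, after noise has been added. The two deformations used below are adapted from Nazarov's proof, and the polytope example is his. The deformations are applied to densities through an inequality of Bobkov and Ledoux [12], [13]. The term $\min\{\theta,K\theta^2\}$ requires a different example, whose density is continuous and positive.

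Section II introduces the problem, and Section III states and proves the bounds. Section IV treats local and global bounds for sensor networks and revisits the examples of [5]. Section V concludes.

## II. Problem Formulation

Consider $J$ channels $Y_j=X+N_j$ in $\mathbb R^K$, where $N_j\sim\mathcal N(0,\Sigma_{N_j})$ is independent of $X$. For $X\sim P$, write
$$\operatorname{mmse}_j(P):=E\,|X-E[X\mid Y_j]|^2 .$$
The reference distribution is $P_0=\mathcal N(\mu_0,\Sigma_0)$. The matrices $\Sigma_0,\Sigma_{N_1},\dots,\Sigma_{N_J}$ are positive definite, each with condition number at most $\kappa$. For $\varepsilon>0$, the feasible set is
$$\mathcal L_\varepsilon:=\{P:\ D_{\rm KL}(P\|P_0)\le\varepsilon,\ P\text{ has a log-concave density}\}.$$
Given weights $\lambda_j>0$, define the deficit
$$\Delta(P):=\sum_{j=1}^J\lambda_j\bigl(\operatorname{mmse}_j(P_0)-\operatorname{mmse}_j(P)\bigr),\qquad \Delta^*:=\sup_{P\in\mathcal L_\varepsilon}\Delta(P).\tag{1}$$
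The best lower bound on the weighted sum over $\mathcal L_\varepsilon$ is its nominal value minus $\Delta^*$.

With $\|\cdot\|$ the operator norm, put $\sigma_0^2:=\|\Sigma_0\|$, $t_j:=\|\Sigma_{N_j}\|/\sigma_0^2$ and $\theta_j:=t_j/(1+t_j)$. The result is expressed through
$$A_1:=K^{1/2}\sum_j\lambda_j\theta_j^2,\qquad A_2:=\max_{n=1,\dots,K}\ n\!\!\sum_{j:\,\theta_j\le1/n}\!\!\lambda_j\theta_j^2,\qquad A_3:=K^{1/4}\sum_j\lambda_j\theta_j^{3/2}.$$

Let $\gamma:=\mathcal N(0,I)$. For a positive definite matrix $R$, let $p_R$ and $\varphi_R$ be the densities of $P*\mathcal N(0,R)$ and $\gamma*\mathcal N(0,R)$. Their relative Fisher information is
$$F_P(R):=\int|\nabla\log(p_R/\varphi_R)|^2\,p_R,\qquad F_P(t):=F_P(tI).$$
The notation $a\lesssim b$ means that $a\le Cb$ with $C$ depending only on $\varepsilon$ and $\kappa$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## III. Main Result

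**Theorem 1.** *For every $\varepsilon>0$ and $\kappa\ge1$ there are constants $c,C>0$ such that, for all $K$ and $J$, all weights, and all covariance matrices with condition numbers at most $\kappa$,*
$$c\,\sigma_0^2(A_1+A_2+A_3)\le\Delta^*\le C\,\sigma_0^2(A_1+A_2+A_3).\tag{2}$$
*If the supremum in (1) is restricted to Gaussian inputs, then (2) holds with $A_1$ in place of $A_1+A_2+A_3$.*

In particular, every $P\in\mathcal L_\varepsilon$ satisfies
$$\sum_j\lambda_j\operatorname{mmse}_j(P)\ge\sum_j\lambda_j\operatorname{tr}\bigl(\Sigma_0(\Sigma_0+\Sigma_{N_j})^{-1}\Sigma_{N_j}\bigr)-C\sigma_0^2(A_1+A_2+A_3),\tag{3}$$
and the subtracted term is optimal up to a constant factor. For one channel with $\lambda_1=\sigma_0=1$ there are four regimes.

| Range of $\theta$ | Order of $\Delta^*$ | Attained by |
|---|---|---|
| $K^{-1/2}\le\theta<1$ | $K^{1/2}\theta^2$ | a Gaussian of smaller variance |
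| $K^{-1}\le\theta\le K^{-1/2}$ | $\theta$ | Lemma 4, in about $1/\theta$ coordinates |
| $K^{-3/2}\le\theta\le K^{-1}$ | $K\theta^2$ | Lemma 4, in about $K$ coordinates |
| $\theta\le K^{-3/2}$ | $K^{1/4}\theta^{3/2}$ | a Gaussian restricted to a polytope |

The main ingredient of (3) is the following inequality.

**Theorem 2.** *There is an absolute constant $C_0$ such that every log-concave $P$ on $\mathbb R^K$ with $D_{\rm KL}(P\|\gamma)\le\varepsilon$ satisfies*
$$F_P(t)\le C_0(\varepsilon+2)^5e^{\varepsilon}\bigl(K+K^{1/4}t^{-1/2}\bigr)\qquad\text{for all }t>0.$$

The examples in Section III-C show that both terms, as well as the factor $e^\varepsilon$, are needed.

### A. Properties of the relative Fisher information

Let $Z,Z''\sim\gamma$ be independent. For $t>0$, put
$$\rho:=\frac1{1+t},\qquad s:=\sqrt{1-\rho^2},\qquad Z':=\rho Z+sZ''.$$
Note that $3t/4\le s^2\le2t$ for $t\le1$. For a measurable $f\colon\mathbb R^K\to[0,1]$ with $z:=Ef(Z)>0$, let $P_f$ have density $f/z$ with respect to $\gamma$. Then $D_{\rm KL}(P_f\|\gamma)\le\log(1/z)$. The noise sensitivity of $f$ is
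$$V_f(t):=\tfrac12E\bigl(f(Z)-f(Z')\bigr)^2 .$$
The following facts are standard.

**Lemma 1.** *Let $D_{\rm KL}(P\|\gamma)\le\varepsilon$.*

*(a) If $R\preceq R'$ commute, then $F_P(R')\le\|(I+R)(I+R')^{-1}\|^2F_P(R)\le F_P(R)$.*

*(b) $\int_0^\infty F_P(t)\,dt\le2\varepsilon$, and hence $F_P(t)\le2\varepsilon/t$.*

*(c) For $t<t'$, $\ zF_{P_f}(t)\ge V_f'(t)\ge\bigl(V_f(t')-V_f(t)\bigr)/t'$.*

*Proof.* (a) Put $w_R=p_R/\varphi_R$ and $B=(I+R)(I+R')^{-1}$. Gaussian conditioning gives $w_{R'}(y)=Ew_R(By+\zeta)$, where $\zeta$ is a centered Gaussian vector whose law does not depend on $y$. By the Cauchy–Schwarz inequality,
$$\frac{|\nabla w_{R'}|^2}{w_{R'}}(y)\le\|B\|^2\,E\,\frac{|\nabla w_R|^2}{w_R}(By+\zeta).$$
Integration against $\varphi_{R'}$ gives the claim.

(b) The integrated de Bruijn identity [2] states that $\int_0^\infty F_P(t)\,dt=2D_{\rm KL}(P\|\gamma)$. By (a), $F_P$ is nonincreasing.

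(c) Let $f=\sum_kf_k$ be the Hermite expansion by degree. Then
$$V_f(t)=\sum_k\bigl(1-(1+t)^{-k}\bigr)Ef_k(Z)^2,\tag{4}$$
which is increasing and concave. Let $Y=Z+\sqrt t\,Z''$ and $\bar f(Y)=E[f(Z)\mid Y]$. Since $\bar f\le1$,
$$zF_{P_f}(t)=E\frac{|\nabla\bar f(Y)|^2}{\bar f(Y)}\ge E|\nabla\bar f(Y)|^2=\sum_kk(1+t)^{-k-1}Ef_k(Z)^2=V_f'(t).$$
Concavity gives the second inequality. ∎

### B. Proof of Theorem 2

In this subsection, $C$ denotes absolute constants. Densities and volumes refer to the measure $(2\pi)^{-K/2}dx$, so that $\gamma$ has density $e^{-|x|^2/2}$.

In the next two lemmas, $X\sim P$ has a density $p=e^{-U}$, where $U\colon\mathbb R^K\to\mathbb R$ is convex and continuously differentiable. Write $g:=\nabla U$, and denote the tangent plane at $y$ by
$$\ell_y(x):=U(y)+g(y)\cdot(x-y).$$
For a continuous function $a\ge0$, raising each tangent plane by $a(y)$ gives
$$U_a(x):=\sup_y\,\bigl(\ell_y(x)+a(y)\bigr).$$
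The first lemma is the inequality of Bobkov and Ledoux; see [12] and [13, (5)]. A short proof is included.

**Lemma 2.** $Ea(X)\le-\log\int e^{-U_a}$.

*Proof.* The function $(x,\alpha)\mapsto U_{\alpha a}(x)$ is a supremum of affine functions and is therefore convex. Marginals of log-concave functions are log-concave [14], so $m(\alpha)=\int e^{-U_{\alpha a}}$ is log-concave, with $m(0)=1$. The choice $y=x$ gives $U_{\alpha a}\ge U+\alpha a$. Thus $m(1)^\alpha\le m(\alpha)\le Ee^{-\alpha a(X)}$ for $0<\alpha<1$, and so
$$E\,\frac{1-e^{-\alpha a(X)}}{\alpha}\le-\log m(1).$$
Let $\alpha\downarrow0$ and apply Fatou's lemma. ∎

**Lemma 3.** *Let $D_{\rm KL}(P\|\gamma)\le\varepsilon$ and $\tau:=\varepsilon+2$. For all $\theta>0$,*
$$E\min\{\theta|g(X)|^2,1\}\le C\tau^4e^\tau\bigl(K\theta+K^{1/4}\theta^{1/2}\bigr).\tag{5}$$

*Proof.* Put $H:=14K\tau^2$ and $b(y):=(-\ell_y(0))_+$, and define
$$a_1:=\frac{|g|^2}{|g|+b+H},\qquad a_2:=(b-H)_+ .$$
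The expectations of these two functions are bounded first.

*Step 1: a typical set.* Let $L(x)=|x|^2/2-U(x)$ be the log-likelihood ratio of $P$ to $\gamma$, and let
$$G:=\{x:\ |L(x)|\le\tau,\ |x|^2\le24K\tau^2\}.$$
Since $EL(X)\le\varepsilon$ and $EL(X)_-\le1/e$, Markov's inequality gives $P(L>\tau)\le1-1/\tau$. Moreover, $P(L<-\tau)\le e^{-\tau}\le1/(3\tau)$. The variational formula for the divergence, applied to $|x|^2/4$, yields
$$E|X|^2\le4\varepsilon+2K\log2\le4K\tau,\tag{6}$$
so that $P(|x|^2>24K\tau^2)\le1/(6\tau)$. Hence $P(G)\ge1/(2\tau)$. On $G$ it holds that $|U|\le H-K$.

If $U_{\alpha a}\le U+1$ on a set of probability at least $1/(4\tau)$, then $\int e^{-U_{\alpha a}}\ge1/(4e\tau)\ge e^{-2\tau}$. Lemma 2 therefore gives, for $\alpha>0$,
$$P\bigl(G\cap\{U_{\alpha a}>U+1\}\bigr)\le\frac1{4\tau}\quad\Longrightarrow\quad Ea(X)\le\frac{2\tau}{\alpha}.\tag{7}$$

*Step 2: dilation.* Let $\delta=e^{-\tau}/(8\tau\sqrt K)$ and
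$$G':=\{x\in G:\ e^{K\delta}p(e^\delta x)<p(x)/2\}.$$
Use coordinates $x=e^v\nu$, with Lebesgue measure for $v$ and the uniform probability measure for the unit vector $\nu$. The density of $X$ becomes
$$w_\nu(v)=c_Ke^{Kv}p(e^v\nu),\qquad c_K=\frac{2^{1-K/2}}{\Gamma(K/2)}.$$
If $e^v\nu\in G$, Stirling's inequality gives $w_\nu(v)\le e^\tau c_K(K/e)^{K/2}\le e^\tau\sqrt K$.

Put $\bar w_\nu=\min\{w_\nu,e^\tau\sqrt K\}$. Its superlevel sets are intervals, because $r\mapsto r^Kp(r\nu)$ is log-concave. Integration over the levels gives
$$\int\bigl(\bar w_\nu(v)-\bar w_\nu(v+\delta)\bigr)_+\,dv\le\delta e^\tau\sqrt K .$$
On $G'$, the density $w_\nu(v)$ is at most twice this integrand. Thus $P(G')\le1/(4\tau)$.

Now let $\alpha=1-e^{-\delta}$ and $x\in G\setminus G'$, so that $U(e^\delta x)\le U(x)+K\delta+\log2$. Suppose that $a_2(y)>0$. Then $\ell_y(0)=-b(y)$. Since $\ell_y$ is affine and $x=(1-\alpha)e^\delta x$,
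$$\begin{aligned}\ell_y(x)+\alpha a_2(y)&=(1-\alpha)\ell_y(e^\delta x)-\alpha H\\&\le(1-\alpha)\bigl(U(x)+K\delta+\log2\bigr)-\alpha H\le U(x)+\log 2 .\end{aligned}$$
The last step uses $(1-\alpha)\delta\le\alpha$ and $-U(x)\le H-K$. If $a_2(y)=0$, the same bound follows from $\ell_y\le U$. Since $\alpha\ge\delta/2$, (7) gives
$$Ea_2(X)\le32\,\tau^2e^\tau\sqrt K.\tag{8}$$

*Step 3: displacement along normals.* Write $B(v):=\{x:|x|^2/2\le v\}$. The claim is that, for $u\le H$, $\alpha>0$ and all $v$,
$$\operatorname{vol}\bigl(\{U\le u<U_{\alpha a_1}\}\cap B(v)\bigr)\le\alpha\operatorname{vol}B(v+1).\tag{9}$$

Take finitely many points $y_i$ with $g_i:=g(y_i)\ne0$, and put
$$\nu_i=\frac{g_i}{|g_i|},\qquad d_i=\frac{a_1(y_i)}{|g_i|}<1,\qquad \Lambda(x)=\min_i\frac{u-\ell_{y_i}(x)}{a_1(y_i)}.$$
For $\eta\ge0$, let $E_i(\eta)$ be the set of $x\in B(v)$ at which $\Lambda(x)=\eta$ and $i$ is the first index that attains the minimum. This set lies in a supporting hyperplane of the polyhedron $\{\Lambda\ge\eta\}$, with outer normal $\nu_i$. Consider the prisms
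$$\Pi_i(\eta)=\{x+r\nu_i:\ x\in E_i(\eta),\ 0<r\le d_i\}.$$
For fixed $\eta$ they are disjoint, because $x$ is the unique point of the polyhedron nearest to $x+r\nu_i$.

The prisms also lie in $B(v+1)$. Indeed, $g_i\cdot x=\ell_{y_i}(x)-\ell_{y_i}(0)\le H+b(y_i)$ on $E_i(\eta)$, so that
$$\frac{|x+r\nu_i|^2}2\le v+d_i\Bigl(\frac{H+b(y_i)}{|g_i|}+1\Bigr)=v+1 .$$
The $i$th affine function in $\Lambda$ has slope $1/d_i$. By Fubini's theorem,
$$\operatorname{vol}\bigl(\{0\le\Lambda<\alpha\}\cap B(v)\bigr)=\int_0^\alpha\sum_i\operatorname{vol}\Pi_i(\eta)\,d\eta\le\alpha\operatorname{vol}B(v+1).$$

The set $\{0\le\Lambda<\alpha\}$ contains $\{U\le u<\max_i(\ell_{y_i}+\alpha a_1(y_i))\}$. Let the points $y_i$ exhaust a countable dense subset of $\{g\ne0\}$. By continuity, and since $a_1=0$ where $g=0$, the latter sets increase to $\{U\le u<U_{\alpha a_1}\}$. This proves (9).

Now let $G''=G\cap\{U_{\alpha a_1}>U+1\}$. If $x\in G''$ and $U(x)\le u\le U(x)+1$, then $u\le H$ and $x$ belongs to the set in (9) with $v=u+\tau$. Integrating against $e^{-u}du$ gives
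$$(1-e^{-1})P(G'')\le\alpha\int e^{-u}\operatorname{vol}B(u+\tau+1)\,du=\alpha e^{\tau+1}.$$
For $\alpha=e^{-\tau}/(20\tau)$, this implies $P(G'')\le1/(4\tau)$. By (7),
$$Ea_1(X)\le40\,\tau^2e^\tau.\tag{10}$$

*Step 4: combination.* By definition, $|g|^2\le a_1(|g|+a_2+2H)$. At every point, therefore, one of the inequalities
$$|g|\le3a_1,\qquad|g|^2\le3a_1a_2,\qquad|g|^2\le6Ha_1$$
holds. Since $\min\{\theta|g|^2,1\}\le\sqrt\theta\,|g|$, it follows that
$$\min\{\theta|g|^2,1\}\le6H\theta a_1+\sqrt\theta\,\bigl(3a_1+\sqrt{3a_1a_2}\bigr).$$
Take expectations and use (8), (10) and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.* Let $P$ be as in the theorem. Put $\theta=t/(1+t)$ and $Y=\sqrt{1-\theta}\,X+\sqrt\theta\,Z$, with $X\sim P$ independent of $Z$. By data processing, the law of $Y$ is within divergence $\varepsilon$ of $\gamma$. Its density $e^{-U}$ is smooth, positive and log-concave [14]. The Hessian of $U$ equals $\theta^{-1}I$ minus a nonnegative multiple of a posterior covariance matrix, so $0\preceq\nabla^2U\preceq\theta^{-1}I$. For such functions [15, Thm. 2.1.5],
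$$\ell_y(x)\le U(x)-\tfrac\theta2|g(x)-g(y)|^2 .$$

Take $a=\theta|g|^2/4$. Since $a(y)\le\frac\theta2|g(x)-g(y)|^2+\frac\theta2|g(x)|^2$, it follows that $U_a\le U+\frac\theta2|g|^2$. Lemma 2 now bounds the full second moment by the truncated one:
$$\frac\theta4E|g(Y)|^2\le-\log Ee^{-\theta|g(Y)|^2/2}\le-\log\bigl(1-E\min\{\theta|g(Y)|^2,1\}\bigr).$$

Let $\Psi$ denote the right-hand side of (5). If $\Psi\le1/2$, then $E|g(Y)|^2\le8\Psi/\theta$, and (6) gives
$$F_P(t)=(1+t)^{-1}E|g(Y)-Y|^2\le16\Psi/\theta+8K\tau .$$
If $\Psi>1/2$, Lemma 1(b) gives $F_P(t)\le2\varepsilon/\theta\le4\varepsilon\Psi/\theta$. In both cases the theorem follows from $\theta^{-1/2}\le1+t^{-1/2}$. ∎

### C. Two constructions

In this subsection $P_0=\gamma$ and $\beta:=(1-e^{-\varepsilon})/4$. Both constructions start from functions $f_\nu$ with values in $[0,1]$, indexed by unit vectors. The value $f_\nu(x)$ depends only on $|x|$ and $\nu\cdot x$, and $f_\nu(x)e^{-|x|^2/2}$ is log-concave.

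Draw $\nu,\nu_1,\dots,\nu_M$ independently and uniformly from the unit sphere, and put
$$f:=\min_{i\le M}f_{\nu_i},\qquad q(x):=\Pr\{f_\nu(x)<1\}.$$
By rotation invariance, every set $\{f_{\nu_i}<1\}$ has Gaussian measure $Eq(Z)$. If $M\,Eq(Z)\le\beta$, then $z\ge1-\beta\ge e^{-\varepsilon}$. A minimum of log-concave functions is log-concave, so in this case $P_f\in\mathcal L_\varepsilon$ for every draw.

Let $\mathcal E$ be an event, determined by $(Z,Z')$, on which $Mq(Z)\le1/4$ and $Mq(Z')\le1/4$. Then the average of $V_f$ over the draw satisfies
$$EV_f(t)\ge\frac M{16}\Pr\{\mathcal E,\ f_\nu(Z)=1,\ f_\nu(Z')\le1/2\}.\tag{11}$$
To see this, suppose that the event on the right occurs for $\nu_i$. Given $Z$, $Z'$ and $\nu_i$, the union bound shows that, with probability at least $1/2$, all other $f_{\nu_k}$ equal $1$ at both points. The $M$ resulting events are disjoint, and $f(Z)-f(Z')\ge1/2$ on each of them.

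The first construction replaces the Gaussian log-density by affine functions on many random balls.

**Lemma 4.** *There are $c_1\in(0,1)$ and $n_0\ge1$, depending only on $\varepsilon$, such that for every integer $n$ with $n_0\le n\le K$ some $P\in\mathcal L_\varepsilon$ satisfies $F_P(c_1/n)\gtrsim n$.*

*Proof.* Appending independent standard Gaussian coordinates changes neither the divergence nor $F_P$, so it suffices to work in $\mathbb R^n$. Throughout, $n$ is assumed large. Let
$$f_\nu(x)=\exp\Bigl(-\tfrac12\bigl(n-|x-\sqrt{2n}\,\nu|^2\bigr)_+\Bigr).$$
Then
$$\frac{|x|^2}2-\log f_\nu(x)=\max\Bigl\{\frac{|x|^2}2,\ \sqrt{2n}\,\nu\cdot x-\frac n2\Bigr\}$$
is convex. Each $f_\nu$ is $\sqrt n$-Lipschitz, and so is $f$. By (4),
$$V_f(t)\le t\sum_kk\,Ef_k(Z)^2=t\,E|\nabla f(Z)|^2\le nt.\tag{12}$$

With $r=|x|$ and $\xi=\nu\cdot x/r$,
$$n-|x-\sqrt{2n}\,\nu|^2=2\sqrt{2n}\,r\,(\xi-\xi_r),\qquad\xi_r:=\frac1{\sqrt2}+\frac{(r-\sqrt n)^2}{2\sqrt{2n}\,r}.\tag{13}$$
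The variable $\xi$ has a density $\omega(\xi)\propto(1-\xi^2)^{(n-3)/2}$. Hence, for every $x$,
$$q(x)\le q_*:=\Pr\{\xi>2^{-1/2}\}\le\sqrt2\int_{2^{-1/2}}^1\xi\,\omega(\xi)\,d\xi\le\frac{\omega(2^{-1/2})}n .$$
Take $M=\lfloor\beta/q_*\rfloor$. Since $q_*\to0$, it holds that $Mq_*\asymp1$. In (11), $\mathcal E$ can be the whole space.

Choose $t'$ so that the corresponding $s$ equals $n^{-1/2}$. Then $1/(2n)\le t'\le1/n$. For $x=Z$, consider the event
$$|r-\sqrt n|\le1,\qquad\xi_r-\frac1{4n}\le\xi\le\xi_r .$$
The first condition has probability bounded away from zero and implies $\xi_r=2^{-1/2}+O(1/n)$. Near $2^{-1/2}$, the derivative of $\log\omega$ is $O(n)$. The event therefore has probability $\gtrsim\omega(2^{-1/2})/n\ge q_*$.

On this event, (13) gives $n\le|Z-\sqrt{2n}\,\nu|^2\le n+1$, so $f_\nu(Z)=1$. Since $1-\rho\le1/n$, the vector $y=\rho Z-\sqrt{2n}\,\nu$ satisfies $n/4\le|y|^2\le n+4$. Given $Z$ and $\nu$, the conditions $y\cdot Z''\le-8|y|$ and $|Z''|^2\le2n$ hold together with probability bounded away from zero. They imply
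$$|Z'-\sqrt{2n}\,\nu|^2=|y|^2+\frac{2\,y\cdot Z''}{\sqrt n}+\frac{|Z''|^2}n\le n+4-8+2=n-2,$$
so that $f_\nu(Z')\le e^{-1}$.

By (11), $EV_f(t')\gtrsim1$. Fix a draw with $V_f(t')\gtrsim1$, and apply (12) and Lemma 1(c) with $t=c_1/n$ and $c_1$ small. ∎

The second construction is Nazarov's polytope [8].

**Lemma 5.** *There is $c_2>0$, depending only on $\varepsilon$, such that for every $K$ some random $P\in\mathcal L_\varepsilon$ satisfies $EF_P(t)\gtrsim K^{1/4}t^{-1/2}$ for all $0<t\le c_2K^{-1/2}$.*

*Proof.* Two one-dimensional estimates are needed. Let $h>0$ and $s\le\min\{h,1/h\}$. Since $\rho\ge1-s^2$, the event
$$h-s\le Z_1\le h,\qquad3\le Z_1''\le4\tag{14}$$
implies $h<Z_1'\le h+4s$. Its probability is at least an absolute constant times $se^{-h^2/2}$. In the other direction,
$$\Pr\{Z_1\le h<Z_1'\}\le e^{-h^2/2}\,\frac{\arccos\rho}{2\pi}\le\frac s4e^{-h^2/2}.\tag{15}$$
Indeed, in polar coordinates for $(Z_1,Z_1'')$, the radius must exceed $h$, and the angle must lie in a set of length at most $\arccos\rho$.

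Let $f_\nu(x)=\mathbf 1\{\nu\cdot x\le h\}$, and let $Q$ be the standard Gaussian tail function. Suppose first that $K$ is large, and take $h=K^{1/4}$. By the central limit theorem,
$$c_3:=\inf_K\Pr\{|Z|^2\ge K+6\sqrt K\}>0 .$$
The function $q(x)$ is nondecreasing in $|x|$, and $Eq(Z)=Q(h)$. Hence $q(x)\le Q(h)/c_3$ whenever $|x|^2\le K+6\sqrt K$. The choices
$$M=\Bigl\lfloor\frac{c_3\beta}{Q(h)}\Bigr\rfloor\asymp he^{h^2/2},\qquad\mathcal E=\{|Z|^2,|Z'|^2\le K+6\sqrt K\}$$
are therefore admissible.

Let $t\le1/(2\sqrt K)$, so that $s\le1/h$. By rotation invariance, $\nu$ in (11) may be taken to be the first coordinate vector. On (14), both $Z_1^2$ and $(Z_1')^2$ are at most $2\sqrt K$. Chebyshev's inequality for the remaining coordinates shows that $\mathcal E$ then has conditional probability at least $3/4$. Thus $EV_f(t)\gtrsim hs$.

Since $f$ is an indicator, $V_f(t)=\Pr\{f(Z)=1,f(Z')=0\}$. The union bound and (15) give $V_f(t)\lesssim hs$. Consequently,
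$$EV_f(t)\asymp K^{1/4}\sqrt t .$$
For the remaining, boundedly many values of $K$, take $M=1$ and $h=Q^{-1}(\beta)$. Then (14) and (15) give the same relation for small $t$. The lemma follows from Lemma 1(c) with $t'$ a sufficiently large constant multiple of $t$. ∎

*Remark.* The factor $e^\varepsilon$ in Theorem 2 is needed already for $K=1$. Let $\varepsilon\ge1$, and let $f$ be the indicator of the symmetric interval with $z=e^{-\varepsilon}$. By (14) and (15), $V_f(t)$ lies between absolute multiples of $\sqrt t$ for small $t$. Lemma 1(c) then bounds $F_{P_f}(t)$ from below by an absolute multiple of $e^\varepsilon t^{-1/2}$.

Log-concavity is needed as well. For $t\le1$ and $f(x)=1-\beta\sin^2(x_1/\sqrt t)$, a direct calculation of $\bar f$ in the proof of Lemma 1(c) gives $F_{P_f}(t)\gtrsim1/t$.

### D. Proof of Theorem 1

*Reduction.* By scaling, assume $\sigma_0=1$. Replace $X$ by $\Sigma_0^{-1/2}(X-\mu_0)$. The reference becomes $\gamma$, and the loss becomes $|\Sigma_0^{1/2}\,\cdot\,|^2$. The noise covariances become $R_j=\Sigma_0^{-1/2}\Sigma_{N_j}\Sigma_0^{-1/2}$, with eigenvalues in $[t_j/\kappa,\kappa t_j]$.

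By Tweedie's formula, the optimal estimator is $y+R_j\nabla\log p_{R_j}(y)$. The nominal estimator is $y+R_j\nabla\log\varphi_{R_j}(y)=(I+R_j)^{-1}y$. By orthogonality, the excess error of the latter under $P$ is
$$e_j(P):=\int\bigl|\Sigma_0^{1/2}R_j\nabla\log(p_{R_j}/\varphi_{R_j})\bigr|^2p_{R_j}.$$
Lemma 1(a) gives
$$t_j^2F_P(\kappa t_j)\lesssim e_j(P)\lesssim t_j^2F_P(t_j/\kappa).\tag{16}$$

Put $S=EXX^{\rm T}$ and $W_j=R_j(I+R_j)^{-1}$. Computing the error of the nominal estimator directly yields
$$\Delta(P)=\sum_j\lambda_j\operatorname{tr}\bigl(W_j\Sigma_0W_j(I-S)\bigr)+\sum_j\lambda_je_j(P).\tag{17}$$
The eigenvalues of $W_j$ have order $\theta_j$. By the maximum entropy property of the Gaussian distribution, $\operatorname{tr}S-K-\log\det S\le2\varepsilon$. The eigenvalues of $S$ therefore lie in a compact subinterval of $(0,\infty)$ that depends only on $\varepsilon$. On this interval $x-1-\log x\asymp(x-1)^2$, so $\operatorname{tr}(I-S)^2\lesssim1$. By the Cauchy–Schwarz inequality,
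$$\Bigl|\Delta(P)-\sum_j\lambda_je_j(P)\Bigr|\lesssim A_1.\tag{18}$$

*Gaussian inputs.* For $\delta=\min\{1/2,\sqrt{\varepsilon/K}\}$, the input $\mathcal N(0,(1-\delta)I)$ is feasible. By (17), its deficit is $\gtrsim\delta K\sum_j\lambda_j\theta_j^2\gtrsim A_1$. Conversely, a feasible Gaussian input with mean $\mu$ and covariance eigenvalues $v_k$ satisfies $|\mu|^2+\sum_k(v_k-1-\log v_k)\le2\varepsilon$, and hence
$$F_P(t)=\frac1{(1+t)^2}\Bigl(|\mu|^2+\sum_k\frac{(v_k-1)^2}{v_k+t}\Bigr)\lesssim\frac1{(1+t)^2}.$$
By (16) and (18), its deficit is $\lesssim A_1$. This proves the second statement of the theorem.

*Upper bound on $\Delta^*$.* Fix $P\in\mathcal L_\varepsilon$ and write $F(t)=F_P(t/\kappa)$. If $t_j\ge1$, Lemma 1(a) and (b) give $e_j(P)\lesssim F(1)\lesssim\theta_j^2$. If $t_j<1$, then $\theta_j\le t_j\le2\theta_j$, and Theorem 2 gives
$$e_j(P)\lesssim\theta_j^2F(\theta_j)\lesssim\theta_j^2\min\{F(\theta_j),K\}+K^{1/4}\theta_j^{3/2}.$$

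It remains to sum the terms that contain the minimum. For every $x\ge0$,
$$\sum_{j:\,\theta_j\le x}\lambda_j\theta_j^2\le A_2\,(2x+1/K).$$
This follows from the definition of $A_2$ with $n=K$ if $x\le1/K$, with $n=\lfloor1/x\rfloor$ if $1/K<x\le1$, and with $n=1$ otherwise.

Let $x(y)$ be the length of the interval $\{t>0:F(t)>y\}$. Then $F(\theta_j)>y$ implies $\theta_j\le x(y)$. Also, $\int_0^\infty x(y)\,dy\le2\kappa\varepsilon$ by Lemma 1(b). Hence
$$\sum_j\lambda_j\theta_j^2\min\{F(\theta_j),K\}\le\int_0^KA_2\bigl(2x(y)+1/K\bigr)\,dy\le(4\kappa\varepsilon+1)A_2 .$$
Together with (18), this gives $\Delta^*\lesssim A_1+A_2+A_3$.

*Lower bound on $\Delta^*$.* The Gaussian example shows that $\Delta^*\gtrsim A_1$. With (16) and (18), it follows that
$$\Delta^*\gtrsim\sum_j\lambda_jt_j^2F_P(\kappa t_j)\qquad\text{for all }P\in\mathcal L_\varepsilon.\tag{19}$$

Let $n^*$ attain the maximum in $A_2$, and put $n=\lfloor c_1n^*/(2\kappa)\rfloor\le K$. If $n<n_0$, then $n^*\lesssim1$, and so $A_2\lesssim A_1$. Otherwise $n^*\ge2$ and $n\asymp n^*$. Every sensor with $\theta_j\le1/n^*$ then satisfies $\kappa t_j\le2\kappa/n^*\le c_1/n$. Inserting the input of Lemma 4 into (19) gives $\Delta^*\gtrsim A_2$.

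Finally, average (19) over the random input of Lemma 5. This shows that the part of $A_3$ coming from sensors with $\kappa t_j\le c_2K^{-1/2}$ is $\lesssim\Delta^*$. The other sensors have $\theta_j\gtrsim K^{-1/2}$, so their part of $A_3$ is $\lesssim A_1$. Thus $\Delta^*\gtrsim A_3$, which completes the proof. ∎

## IV. An Application to Distributed Estimation

In a sensor network, the sensors see the same target at SNRs that may differ by orders of magnitude. The constants in Theorem 1 depend neither on this spread nor on the number of sensors. Two aspects of [5] can therefore be examined for log-concave inputs.

### A. Local versus global bounds

A local bound, in the terminology of [5], treats each sensor separately and adds the results. The best local lower bound over $\mathcal L_\varepsilon$ has the deficit
$$\Delta_{\rm loc}:=\sum_j\lambda_j\sup_{P\in\mathcal L_\varepsilon}\bigl(\operatorname{mmse}_j(P_0)-\operatorname{mmse}_j(P)\bigr).$$
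The advantage of global over local bounds was studied numerically in [5]. Its largest possible order is as follows.

**Corollary 1.** *It holds that $\Delta^*\le\Delta_{\rm loc}\lesssim\min\{J,\log2K\}\,\Delta^*$. For all $J$ and $K$, there is a network with white reference and white noise for which $\Delta_{\rm loc}\gtrsim\min\{J,\log2K\}\,\Delta^*$.*

*Proof.* The first inequality is immediate. Let $\sigma_0=1$ and $n_j=\min\{K,\lfloor1/\theta_j\rfloor\}$. Theorem 1, applied to each sensor, gives
$$\Delta_{\rm loc}\asymp A_1+\sum_j\lambda_jn_j\theta_j^2+A_3 .$$
Each term of the middle sum is at most $A_2$. The terms with $2^i\le n_j<2^{i+1}$ add up to at most $2A_2$, and there are at most $1+\log_2K$ such groups. This proves the upper bound.

The last statement is trivial for $K<4$. Otherwise, let $m=\min\{J,\lfloor\frac12\log_2K\rfloor\}$. Choose $\theta_j=2^j/K$ and $\lambda_j=1/\theta_j$ for $j\le m$, and give any further sensors sufficiently small weights. Summing geometric series shows that $A_1$, $A_2$ and $A_3$ are bounded by absolute constants. The middle sum above is at least $m/2$. ∎

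### B. Generalized Gaussian and uniform inputs

The generalized Gaussian density, proportional to $e^{-|x|^p/p}$, is log-concave for $p\ge1$. Its divergence from the best Gaussian approximation is given in [5]. By Stirling's formula, this divergence tends to $\frac12\bigl(\frac2p-1-\log\frac2p\bigr)$ as $K\to\infty$. For fixed $p\ge1$ and $\kappa$, the bound (3) thus applies with one constant in all dimensions.

Now let $P$ be uniform on a ball of radius $r$, and fix $K$, the weights and the noise covariances. As in [5], take $P_0$ to be the best Gaussian approximation of $P$, and set $\varepsilon=D_{\rm KL}(P\|P_0)$. This value does not depend on $r$.

After the normalization of Section III-D, $P$ is a fixed distribution with $S=I$, and $t_j\to0$ as $r\to\infty$. Its Fisher information is infinite. Lower semicontinuity of the Fisher information therefore gives $F_P(t)\to\infty$ as $t\to0$. By (16) and (17), $\Delta(P)/(\sigma_0^2A_1)\to\infty$, whereas this ratio is uniformly bounded over feasible Gaussian inputs.

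Hence, for all sufficiently large $r$, the uniform input has a strictly smaller weighted sum of MMSEs than every Gaussian input in the KL ball. The lower bound in [5, Thm. 1] thus fails for this example from the same paper. The upper bound in that theorem and the associated minimax property are unaffected.

## V. Concluding Remarks

For log-concave inputs in a KL ball, the largest deficit of a weighted sum of MMSEs has been determined up to factors that depend only on the radius and the condition numbers. It has three sources: a reduction of the variance, the replacement of the log-density by affine pieces, and the boundary of the support. Only the first is available to Gaussian inputs, and only the second makes local and global bounds differ in order.

The optimal constants have not been identified. The exponent in the factor $e^\varepsilon$ of Theorem 2 is sharp, but the joint dependence on $K$ and a growing radius remains open, as does the case of unbounded condition numbers.

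## References

[1] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, pp. 1261–1282, 2005.

[2] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, pp. 3712–3720, 2010.

[3] M. Fauß, A. Dytso, A. M. Zoubir, and H. V. Poor, "Tight MMSE bounds for the AGN channel under KL divergence constraints on the input distribution," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018, pp. 308–312.

[4] A. Dytso, M. Fauß, A. M. Zoubir, and H. V. Poor, "MMSE bounds for additive noise channels under Kullback–Leibler divergence constraints on the input distribution," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[5] M. Fauß, A. M. Zoubir, A. Dytso, H. V. Poor, and N. Kyatsandra, "Tight bounds on the weighted sum of MMSEs with applications in distributed estimation," arXiv:1902.07423, 2019.

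[6] M. Fauß, A. Dytso, and H. V. Poor, "MMSE bounds under Kullback–Leibler divergence constraints on the joint input-output distribution," arXiv:2006.03722, 2020.

[7] K. Ball, "The reverse isoperimetric problem for Gaussian measure," *Discrete Comput. Geom.*, vol. 10, pp. 411–420, 1993.

[8] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 2003, pp. 169–187.

[9] S. Nadimpalli and C. Pascale, "On the maximal Gaussian perimeter of convex sets, revisited," arXiv:2508.20079, 2025.

[10] A. Klivans, R. O'Donnell, and R. A. Servedio, "Learning geometric concepts via Gaussian surface area," in *Proc. 49th IEEE FOCS*, 2008, pp. 541–550.

[11] A. Eskenazis, A. Giannopoulos, and N. Tziotziou, "Functional perimeter and the dimensional Brunn–Minkowski inequality for log-concave measures," arXiv:2605.02747, 2026.

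[12] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, pp. 1028–1052, 2000.

[13] D. Cordero-Erausquin, "Transport inequalities for log-concave measures, quantitative forms and applications," arXiv:1504.06147, 2015.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
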